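# A Short Self-Contained Convergence Proof for Large-Scale and Distributed Generalized Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu et al. proposed three algorithms for sum-of-correlations generalized canonical correlation analysis (GCCA): LasCCA, DisCCA-MBI and DisCCA-GP. Their main theorem says that the iterates converge to Karush-Kuhn-Tucker (KKT) points and that the squared length of the $r$th step is $\mathcal O(1/r)$. Their argument bounds only the shortest of the first $r$ steps. Existing proofs that control every step, or give a single limit, import a Łojasiewicz-type inequality from real algebraic geometry. We prove the theorem with a single limit and the rate $o(1/r)$ at every step, without importing such an inequality. The proof consists of one matrix identity, a half-page derivation of the gradient inequality for polynomials, and telescoping sums. Each distributed algorithm takes a few more lines. We also show by example that two details of the published treatment of DisCCA-MBI need correction.

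## 1 Introduction

GCCA looks for highly correlated low-dimensional representations of several views of the same entities. Its sum-of-correlations (SUMCOR) formulation goes back to Horst [1] and maximizes a quadratic function under orthogonality constraints. Fu et al. [2] gave three SUMCOR algorithms for large sparse data. All three update a block by a thin singular value decomposition (SVD), and they visit the blocks cyclically, greedily and simultaneously, respectively. The main theoretical result of [2] is the convergence theorem for the cyclic method, Proposition 1 there. Propositions 2 and 3 of [2] are its distributed counterparts.

### 1.1 Related Work and Challenges

The proof in [2, Appendix D] shows that the squared steps are summable. This gives vanishing steps and convergence to the set of KKT points, but not a single limit. It also does not give the stated rate at every step. For example, the sequence equal to $1/k^2$ at $r=2^k$ and zero elsewhere is summable but is not $\mathcal O(1/r)$.

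Stronger conclusions are known by heavier means. The closest work is by Won, Zhou and Lange [3], whose proximal block relaxation is LasCCA written in orthonormal bases of the views. They obtain a single limit using limiting subdifferentials and the Kurdyka-Łojasiewicz property. Li and Zhang [4], Hu and Ye [5] and, recently, Shams Solari [6] analyze related polar iterations. All of these works quote a Łojasiewicz-type inequality. The passage from that inequality to convergence is short and standard [7], [8], so the difficulty lies in the quoted result.

The inequality is due to Łojasiewicz [9]. Its proofs use curve selection and the structure theory of subanalytic or o-minimal sets [10], [11], or resolution of singularities [12]. For polynomials, D'Acunto and Kurdyka [13], [14] study the *talweg*, the set of points where the gradient is smallest on each level set. Kollár [15] uses a similar extremal curve for isolated zeros. The obstacle is that the extremal set need not be a curve. These authors, who seek explicit bounds, overcome it by general-position arguments.

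### 1.2 Contributions

- **A short proof of the gradient inequality.** We keep the talweg idea and add a generic linear term, a familiar device from Morse theory. The simplification is that the Lagrange equations can then be *solved rationally for the linear term*. Counting variables puts their solutions on an algebraic curve. No semialgebraic sets, quantifier elimination, curve selection or transversality argument is needed. The inequality is classical, but we are not aware of this proof of it.
- **One analysis for three algorithms.** An exact identity for the SVD update gives the ascent, the multiplier and the KKT residual together. As in [5], we apply the polynomial inequality to the Lagrangian, which avoids manifolds and subdifferentials. No result of [2] is used.

Beyond calculus and linear algebra, we use three textbook facts, stated in Section 3.1.

**Notation:** $\langle A,B\rangle=\operatorname{Tr}(A^TB)$, and $\|\cdot\|$ is the corresponding norm on vectors, matrices and tuples of matrices. $\|\cdot\|_2$ is the spectral norm and $\mathcal R(X)$ is the range of $X$. The letter $C$ denotes positive constants that may change between occurrences and do not depend on the iteration.

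## 2 Problem Statement

Let $X_i\in\mathbb R^{L\times M_i}$, $i=1,\dots,I$, be views with $\operatorname{rank}(X_i)=M_i\ge K$ and $I\ge2$. The SUMCOR problem is

$$
\max_{Q_i\in\mathbb R^{M_i\times K}}\ \sum_{i}\sum_{j\ne i}\langle X_iQ_i,X_jQ_j\rangle
\quad\text{s.t.}\quad Q_i^TX_i^TX_iQ_i=I_K,\ \forall i. \tag{1}
$$

Let $E_i$ be the space of $L\times K$ matrices with columns in $\mathcal R(X_i)$, and let $S_i$ be the orthogonal projector onto $\mathcal R(X_i)$. The map $Q_i\mapsto G_i=X_iQ_i$ is a linear isomorphism onto $E_i$. In the variables $G=(G_1,\dots,G_I)\in\prod_iE_i$, the constraints are $G_i^TG_i=I_K$ and the objective is

$$
f(G)=\Big\|\sum_iG_i\Big\|^2-\sum_i\|G_i\|^2. \tag{2}
$$

The feasible set is compact, and $-IK\le f\le I^2K-IK$ on it. The function $f$ is affine in each block $G_i\in E_i$, with gradient $2H_i(G)$, where

$$
H_i(G)=S_i\sum_{j\ne i}G_j .
$$

For symmetric $K\times K$ matrices $\Lambda_i$, the Lagrangian

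$$
\mathcal L(G,\Lambda)=f(G)-\sum_i\langle\Lambda_i,\,G_i^TG_i-I_K\rangle
$$

is a polynomial on a Euclidean space, with

$$
\nabla_{G_i}\mathcal L=2\big(H_i(G)-G_i\Lambda_i\big),\qquad \nabla_{\Lambda_i}\mathcal L=I_K-G_i^TG_i. \tag{3}
$$

Let $\mathcal K$ be the set of $G$ such that $\nabla\mathcal L(G,\Lambda)=0$ for some $\Lambda$. A linear isomorphism preserves critical points, so $\mathcal K$ is exactly the set of KKT points of (1), written in the new variables.

## 3 Large-Scale GCCA (LasCCA)

Fix $\sigma\ge0$. Given a feasible $G$ and $H_i=H_i(G)$, the *block update* is

$$
H_i+\sigma G_i=U\Sigma V^T\quad(\text{thin SVD}),\qquad G_i^+=UV^T. \tag{4}
$$

The columns of $U$ are taken in $\mathcal R(X_i)$. This is automatic when $\Sigma$ is nonsingular, and otherwise it is needed for $G_i^+$ to be feasible. Any such SVD is allowed. As in the analysis of [2], the start $G^{(0)}$ is feasible and $H_i$ is computed exactly.

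LasCCA takes $\sigma>0$. It passes from $G^{(r)}$ to $G^{(r+1)}$ by applying (4) for $i=1,\dots,I$ in turn, always at the latest point.

**Lemma 1** *In (4), put $W_i=V\Sigma V^T$, $\Lambda_i=W_i-\sigma I_K$ and $\Delta_i=G_i^+-G_i$. Let $g_i=2\langle\Delta_i,H_i\rangle$, which is the gain in $f$ from this update alone. Then*

$$
H_i-G_i\Lambda_i=\Delta_iW_i,\qquad g_i=\langle\Delta_i,\Delta_iW_i\rangle+\sigma\|\Delta_i\|^2. \tag{5}
$$

*Moreover, with $\kappa=I-1+\sigma$, we have $0\preceq W_i\preceq\kappa I_K$ and*

$$
\sigma\|\Delta_i\|^2\le g_i,\qquad \|H_i-G_i\Lambda_i\|^2\le\kappa g_i. \tag{6}
$$

*Proof:* We have $H_i=G_i^+W_i-\sigma G_i$, which gives the first identity. For symmetric $B$, both $\langle G_i^+,G_i^+B\rangle$ and $\langle G_i,G_iB\rangle$ equal $\operatorname{Tr}B$. Hence

$$
2\langle\Delta_i,G_i^+B\rangle=\langle\Delta_i,\Delta_iB\rangle=-2\langle\Delta_i,G_iB\rangle .
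$$

Taking $B=W_i$ and $B=\sigma I_K$ gives the second identity. Finally, $\|W_i\|_2=\|H_i+\sigma G_i\|_2\le\kappa$. Thus $W_i^2\preceq\kappa W_i$, and (6) follows. ∎

Let $\Lambda^{(r)}$ collect the matrices $\Lambda_i$ formed during iteration $r$, and write

$$
Z^{(r)}=(G^{(r)},\Lambda^{(r)}),\qquad \delta_r=f(G^{(r+1)})-f(G^{(r)}).
$$

The sequence $Z^{(r)}$ is bounded by Lemma 1.

**Corollary 1** *LasCCA satisfies, with $\mu=\sigma$,*

$$
\mu\|G^{(r+1)}-G^{(r)}\|^2\le\delta_r,\qquad \|\nabla\mathcal L(Z^{(r)})\|^2\le C\delta_r. \tag{7}
$$

*Proof:* Since $\delta_r=\sum_ig_i$, the first bound follows from (6). The matrix used to update block $i$ is $H_i(G^{(r)})+S_i\sum_{j<i}\Delta_j$. Therefore

$$
\|H_i(G^{(r)})-G_i^{(r)}\Lambda_i^{(r)}\|\le\sqrt{\kappa g_i}+\sum_{j<i}\|\Delta_j\|\le C\sqrt{\delta_r},
$$

and (3) gives the second bound. ∎

### 3.1 Building Block: The Gradient Inequality

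We use the following classical facts.

**(F1) Algebraic dependence.** Any $m+1$ real rational functions of $m$ variables satisfy a nonzero real polynomial relation.

The reason is a dimension count. There are $(D+1)^{m+1}$ monomials in these functions with all exponents at most $D$. Over a common denominator, their numerators lie in a space of dimension $\mathcal O(D^m)$.

**(F2) Sard's theorem** [16]. For a smooth $p:\mathbb R^n\to\mathbb R$, almost every $t$ is a *regular value*, meaning that $\nabla p\neq0$ on $p^{-1}(t)$.

**(F3) Puiseux's theorem** [17, Ch. 8]. Let $q(t,y)$ be a nonzero polynomial in two scalar variables. There are an integer $N\ge1$ and finitely many functions $\varphi_k$, meromorphic near $0\in\mathbb C$, such that for all small $u>0$ every root of $q(u^N,\cdot)$ is one of the numbers $\varphi_k(u)$.

To recall why, remove the repeated factors of $q$ and let $d$ be the resulting degree in $y$. For $t$ in a small punctured disc, the $d$ roots are distinct and locally holomorphic. A loop around $0$ permutes them, so they become single-valued after the substitution $t=u^{d!}$. They are bounded by a power of $1/|u|$, hence meromorphic.

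**Lemma 2** (Łojasiewicz) *Let $p$ be a real polynomial on $\mathbb R^n$ and let $\rho>0$. There are an integer $N\ge1$ and constants $C,\varepsilon>0$ such that*

$$
p(x)^{1-1/N}\le C\|\nabla p(x)\|\qquad\text{whenever }\|x\|<\rho\text{ and }0<p(x)<\varepsilon. \tag{8}
$$

*Proof:* We may assume that $p$ is nonconstant and, by rescaling, that $\rho=1$. Then $p$ maps every ball onto an interval of positive length. By (F2), the points $x$ for which $p(x)$ is a regular value are therefore dense. By continuity, it suffices to prove (8) at such points.

*Step 1: Find a curve.* Define the rational functions

$$
w(z)=\frac{2-\|z\|^2}{\|\nabla p(z)\|^2},\qquad A(z,\lambda)=\lambda\nabla p(z)-\frac{\nabla w(z)}{w(z)} .
$$

For each $j$, the $n+2$ functions $A_1,\dots,A_n,p,z_j$ depend on the $n+1$ variables $(z,\lambda)$. By (F1), they satisfy a nonzero polynomial relation. The product $\Phi$ of these $n$ polynomials is nonzero, and

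$$
\Phi\big(A(z,\lambda),\,p(z),\,z_j\big)=0,\qquad j=1,\dots,n, \tag{9}
$$

whenever $\|z\|^2<2$ and $\nabla p(z)\neq0$. Fix $a\in\mathbb R^n$ such that $q(t,y)=\Phi(a,t,y)$ is not the zero polynomial.

*Step 2: Move to the curve.* Let $\|x\|<1$, and let $t=p(x)>0$ be a regular value. Choose $z$ to maximize the continuous function $w(z)\exp\langle a,z\rangle$ on the compact set $\{z:p(z)=t,\ \|z\|^2\le2\}$. Comparison with the value at $x$ gives $\|z\|^2<2$ and

$$
\|\nabla p(z)\|^2\le2\exp(3\|a\|)\,\|\nabla p(x)\|^2. \tag{10}
$$

The Lagrange multiplier rule, applied to the logarithm of the maximized function, gives $\nabla w(z)/w(z)+a=\lambda\nabla p(z)$ for some $\lambda$. This says that $A(z,\lambda)=a$. By (9), $q(t,z_j)=0$ for every $j$.

*Step 3: Differentiate along the curve.* Apply (F3) to $q$ and write $t=u^N$ with $u>0$. For small $t$, each $z_j$ equals some $\varphi_k(u)$. This $\varphi_k$ has no pole at $0$, since the branches with a pole exceed $\sqrt2$ in modulus for small $u$. Thus $z=\gamma(u)$, where $\gamma$ is one of the finitely many $n$-tuples of branches holomorphic at $0$.

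For each such tuple, the function $v\mapsto p(\gamma(v))-v^N$ either vanishes identically or has no zero in a punctured neighborhood of $0$. For our tuple it vanishes at $v=u$. So it vanishes identically, provided that $t$ is below a threshold $\varepsilon$ independent of $x$. Differentiating at $v=u$ gives

$$
Nt^{1-1/N}=\sum_j\partial_jp(z)\,\gamma_j'(u)\le C\|\nabla p(z)\|,
$$

because the finitely many derivatives $\gamma'$ are bounded near $0$. Together with (10), this proves (8). ∎

### 3.2 Convergence Properties

The following statement contains [2, Proposition 1].

**Proposition 1** *Let $\operatorname{rank}(X_i)=M_i$ for all $i$ and $0<\sigma<\infty$. From any feasible start, the LasCCA iterates satisfy the following, with $\mu=\sigma$.*

*a) (Subsequence Convergence) Every limit point belongs to $\mathcal K$.*

*b) (Global Convergence) We have $\sum_r\|G^{(r+1)}-G^{(r)}\|<\infty$, and $G^{(r)}$ converges to a single point $G^*\in\mathcal K$. In particular, the steps and the distance to $\mathcal K$ tend to zero.*

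*c) (Iteration Complexity) We have*

$$
\sum_{i=1}^I\|G_i^{(r+1)}-G_i^{(r)}\|^2=o(1/r),\qquad\|\nabla\mathcal L(Z^{(r)})\|^2=o(1/r),
$$

*and $\|G^{(r)}-G^*\|=\mathcal O(r^{-1/N})$ for some integer $N\geq1$. In addition, for every $T\ge1$,*

$$
\min_{0\le r<T}\|G^{(r+1)}-G^{(r)}\|^2\le\frac{f(G^{(T)})-f(G^{(0)})}{\mu T}\le\frac{I^2K}{\mu T}. \tag{11}
$$

*Proof:* See Appendix A. The only properties of the algorithm used there are feasibility, boundedness of $Z^{(r)}$, and (7). ∎

**Remark 1** The conclusions actually derived in [2, Appendix D] are a), vanishing steps, convergence to the set $\mathcal K$, and a bound of the form (11). These need only Corollary 1 and the first paragraph of Appendix A, which is the same telescoping idea as in [2]. Lemma 2 is used only for the single limit and the rates at every iterate.

## 4 Distributed GCCA (DisCCA-MBI)

DisCCA-MBI computes (4) for all blocks at the same point $G^{(r)}$. It accepts only one update, one with the largest gain $g_i$. This is the maximum block improvement rule of [18], as described in Section 4 and Appendix E of [2].

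**Proposition 2** *For every $\sigma\ge0$, all limit points of DisCCA-MBI belong to $\mathcal K$, and $\operatorname{dist}(G^{(r)},\mathcal K)\to0$. For $\sigma>0$, all conclusions of Proposition 1 hold with $\mu=\sigma$.*

*Proof:* Form $\Lambda^{(r)}$ from all $I$ tentative updates. Since $\delta_r=\max_ig_i$, the bounds (6) give (7), and Appendix A applies. The first two assertions do not require $\mu>0$. ∎

**Remark 2** Two details in [2] need correction. First, the pseudocode of Algorithm 3 there ranks the blocks by $\langle G_i^+,H_i\rangle$ rather than by the gain. That rule can stall outside $\mathcal K$. Second, [2, Proposition 2 b)] also asserts that the steps vanish when $\sigma=0$. This is false, even when every block update is unique. Appendix B gives both examples. Proposition 2 covers every other assertion of [2, Proposition 2].

## 5 DisCCA via Gradient Projection

DisCCA-GP updates all blocks at once from the SVDs of $G_i^{(r)}+\alpha H_i(G^{(r)})$. For each block, this is (4) with $\sigma=1/\alpha$. The next statement contains [2, Proposition 3].

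**Proposition 3** *For $0<\alpha<1$, all conclusions of Proposition 1 hold for DisCCA-GP with $\mu=1/\alpha-1$.*

*Proof:* By (2) and (6), $f(\Delta)\ge-\sum_i\|\Delta_i\|^2\ge-\alpha\sum_ig_i$. Expanding the quadratic form $f$ gives

$$
\delta_r=\sum_ig_i+f(\Delta)\ge(1-\alpha)\sum_ig_i .
$$

So (6) gives (7), and Appendix A applies. ∎

## 6 Conclusion

The convergence of all three algorithms follows from the identity (5) and the gradient inequality for one polynomial, the Lagrangian. That inequality follows from one weighted maximization, a count of variables and the chain rule along a Puiseux branch. The bound (11) is explicit. The asymptotic rates depend on the data and the starting point, and we do not estimate the exponent $N$; explicit exponents for polynomials are given in [13].

## Appendix A: Proof of Proposition 1

By (7), the bounded sequence $f(G^{(r)})$ is nondecreasing, so it has a limit $f^*$. Hence $\delta_r\to0$ and $\nabla\mathcal L(Z^{(r)})\to0$. Since $Z^{(r)}$ is bounded, every limit point of $G^{(r)}$ extends to a limit point of $Z^{(r)}$, at which $\nabla\mathcal L=0$. This proves a), and compactness gives $\operatorname{dist}(G^{(r)},\mathcal K)\to0$. From now on we use $\mu>0$. The first bound in (7) shows that the steps vanish, and summing it over $r<T$ gives (11).

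The rest is the standard use of a gradient inequality [7], [8]. Put $e_r=f^*-f(G^{(r)})$, so that $\delta_r=e_r-e_{r+1}$. If some $e_r$ is zero, then by (7) the iterates are constant and $\nabla\mathcal L(Z^{(r)})=0$ from that index on, and all claims hold.

Otherwise, apply Lemma 2 to $p=f^*-\mathcal L$ on a ball containing all $Z^{(r)}$. Feasibility gives $p(Z^{(r)})=e_r\to0$. So by (7), for all large $r$,

$$
0<e_r^{1-1/N}\le C\sqrt{\delta_r}. \tag{12}
$$

For b), use (12) and the concavity of $t^{1/N}$ to get

$$
\sqrt\mu\,\|G^{(r+1)}-G^{(r)}\|\le\sqrt{\delta_r}\le C\,e_r^{1/N-1}(e_r-e_{r+1})\le CN\big(e_r^{1/N}-e_{r+1}^{1/N}\big).
$$

The right side telescopes. Thus the steps are summable and $G^{(r)}$ converges to some $G^*$, which lies in $\mathcal K$ by a). Summing the tail gives $\|G^{(r)}-G^*\|=\mathcal O(e_r^{1/N})$.

For c), (12) gives

$$
\frac1{e_{r+1}}-\frac1{e_r}\ge\frac{\delta_r}{e_r^2}\ge C^{-2}e_r^{-2/N}\longrightarrow\infty .
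$$

Summing shows that $1/(re_r)\to\infty$, that is, $e_r=o(1/r)$. Since $\delta_r\le e_r$, the remaining claims follow from (7) and the tail bound. ∎

## Appendix B: Two Examples for DisCCA-MBI

These examples justify Remark 2 and are not used in the proofs above. Both have $K=1$.

### B.1 Ranking Blocks by Value Can Stall

Take

$$
G_1=(1,0,1)^T/\sqrt2,\qquad G_2=(1,1,0)^T/\sqrt2,\qquad G_3=(0,0,1)^T .
$$

Let $\mathcal R(X_1)$ and $\mathcal R(X_3)$ be the lines spanned by $G_1$ and $G_3$, and let $\mathcal R(X_2)=\mathbb R^2\times\{0\}$. Then

$$
H_1=\Big(\tfrac12+\tfrac1{\sqrt2}\Big)G_1,\qquad H_2=(1,0,0)^T/\sqrt2,\qquad H_3=G_3/\sqrt2 .
$$

For every $\sigma\ge0$ we have $G_1^+=G_1$ and $\langle G_1^+,H_1\rangle>1/\sqrt2\ge\langle G_i^+,H_i\rangle$ for $i=2,3$. Ranking by value therefore selects block 1 forever, and nothing moves. But $H_2$ is not a multiple of $G_2$, so $G\notin\mathcal K$.

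### B.2 Steps Need Not Vanish When $\sigma=0$

Take six blocks: two signs $\omega,s\in\{\pm1\}$, and four unit vectors in $\mathbb R^2$ with angles $\xi_1,\xi_2,\eta_1,\eta_2$. For $b>0$, let

$$
F=\sum_{k=1}^2\big[(2\omega+s)\cos\xi_k+(2\omega-s)\cos\eta_k+b\sin\xi_k\sin\eta_k\big].
$$

In the ten Cartesian coordinates, $F$ is a quadratic form whose symmetric matrix $B$ has zero diagonal blocks. For small $\tau>0$, factor $I_{10}+\tau B=X^TX$ and split the columns of $X$ into six views according to the blocks. Problem (1) then has objective $\tau F$. With $\sigma=0$, the update (4) maximizes $F$ over one block.

Start from

$$
\omega=s=1,\qquad\xi_1=\xi_2=\theta>0,\qquad\eta_1=\eta_2=\phi:=\arctan(b\sin\theta).
$$

Below, gains are measured in $F$, and $o(1)$ denotes a quantity that tends to zero as $(b,\theta)\to(0,0)$. The sign $\omega=1$ remains optimal throughout. For all sufficiently small $b$ and $\theta$, the next three iterations run as follows.

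1. The $\eta_k$ are optimal. Updating either $\xi_k$ gains $(3/2+o(1))\theta^2$. Flipping $s$ gains $4(\cos\phi-\cos\theta)=(2+o(1))\theta^2$. So $s$ becomes $-1$.
2. Updating either $\xi_k$ now gains $(1/2+o(1))\theta^2$, while updating either $\eta_k$ gains $\mathcal O(b^2\theta^2)$. So one $\xi_k$ becomes $\psi=\arctan(b\sin\phi)$.
3. The coefficient of $s$ is $\cos\psi+\cos\theta-2\cos\phi<0$, so $s=-1$ is still optimal. The estimates in step 2 still hold for the other $\xi_k$ and for both $\eta_k$. So the other $\xi_k$ becomes $\psi$.

The symmetry $(s,\xi,\eta)\mapsto(-s,\eta,\xi)$ preserves $F$. It takes the resulting state to the starting state with $\theta$ replaced by $\phi\in(0,\theta)$. The pattern therefore repeats, and every third step flips $s$ and has length $2$. All $H_i$ are nonzero along this trajectory, so every block update is unique.
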